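# SUPERLINEAR FOOTPOINT COMPUTATION BY STEPLENGTH SELECTION – FINITE ORDER CONTACT OF CORANK AT MOST TWO OR OF DEFINITE TYPE

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* projected gradient algorithm, focal point, degenerate minimum, superlinear convergence.

## 1. Introduction

This paper starts from a case left open by Pottmann and Hofer [14]. They minimize a positive definite quadratic function on an $m$-dimensional surface $\Phi\subset\mathbb R^n$. In the metric defined by the function, one has to find the point $\mathbf p^*\in\Phi$ nearest to the unconstrained minimizer $\mathbf p$. Their algorithm adds to the current point $\mathbf x$ a multiple $s$ of the tangential component of $\mathbf p-\mathbf x$ and projects the result back onto $\Phi$.

Their main result [14, Theorem 2] gives local linear convergence for a suitable fixed steplength $s$, provided that $d\kappa_i<1$ for all $i$. Here $d=\|\mathbf p-\mathbf p^*\|$, and the $\kappa_i$ are the principal curvatures at $\mathbf p^*$ for the unit normal pointing to $\mathbf p$. At a minimum, however, one only knows that $d\kappa_i\le1$. If equality occurs, $\mathbf p$ is a focal point of $\Phi$, and convergence can be sublinear for every fixed steplength. We call the number $\mu$ of indices with $d\kappa_i=1$ the *corank*.

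We show that in two classes of such cases the same algorithm converges superlinearly if the steplengths are chosen suitably. They are positive, and they are computed from the iterates and their tangent spaces alone. We assume that $\Phi$ and the projection are $C^\infty$ and that the iteration starts close to a local minimizer $\mathbf p^*$ of finite order. Finite order is defined in section 2; it holds at every strict local minimizer on an analytic surface. For large $k$, the iterates satisfy the following estimates (Theorem 2).

**(a)** If $\mu\le2$, then $\|\mathbf x_k-\mathbf p^*\|\le\exp(-c\,\tau^k)$ with $c>0$ and $\tau>1$. This covers every strict local minimizer on an analytic curve or two-dimensional surface, for every position of $\mathbf p$.

**(b)** If $\mu$ is arbitrary and the leading term of the squared distance in the focal directions is a definite form of any degree, then $\|\mathbf x_k-\mathbf p^*\|\le k^{-ck}$.

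Accuracy $\varepsilon$ thus takes $O(\log\log\frac1\varepsilon)$ iterations in case (a) and $O(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ in case (b). The same bounds hold for ordinary gradient descent.

The closest earlier work is that of Davis, Drusvyatskiy and Jiang [6], see also [5]. They alternate many short gradient steps with a long one and need $O(\log^2\frac1\varepsilon)$ iterations. Their analysis requires a constant order of growth along a smooth "ravine", which follows from fourth-order growth. For isolated minimizers of $C^\infty$ functions, (b) improves this nearly linear rate to a superlinear one, and (a) also dispenses with the constant order of growth. Superlinear steplength rules are known for strictly convex quadratics [2, 8]. Fast convergence at singular solutions is known for Newton's method with deflation [10], which uses higher derivatives and other search directions. First-order methods with steps in the span of all earlier gradients are treated as a control problem in [13].

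Our results count iterations in exact arithmetic. The steplength rule solves expensive semialgebraic auxiliary problems and, unlike the rules in [6, 14], is not meant as a practical recipe. We do not treat non-isolated minimizers, some of which are covered in [6]. Contact of corank $\mu\ge3$ which is not definite remains open.

## 2. Focal points and fixed steplengths

Let us first see why a fixed steplength is insufficient. For a regular $C^\infty$ parametrization $\mathbf c(u)$ of $\Phi$ with first fundamental form $G(u)$, put
$$f(u)=\tfrac12\|\mathbf c(u)-\mathbf p\|^2-\tfrac12d^2,\qquad V(u)=-G(u)^{-1}\nabla f(u).$$
Then $V(u)$ is the coordinate vector of the tangential component of $\mathbf p-\mathbf c(u)$. One *step* of the algorithm is
$$u_+=\Psi(u,sV(u)),\qquad \Psi(u,w)=u+w+O(|w|^2).\tag{1}$$
We call $w=sV(u)$ the *step vector*. The map $\Psi$ describes the projection and is assumed to be $C^\infty$. Projection through the parametrization has $\Psi(u,w)=u+w$. For the other admissible projections, the estimate in (1) is shown in [14, subsection 3.2].

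For the analysis, we make an affine change of parameters such that $\mathbf p^*=\mathbf c(0)$ and $G(0)=I$. Then $f\ge0$ near $0$, and $H=\nabla^2f(0)$ has the eigenvalues $\lambda_i=1-d\kappa_i\ge0$. Constants $c,C>0$ and those in $O(\cdot)$ may depend on the problem and may change from line to line.

A fixed steplength gives $u_+=(I-sH)u+O(|u|^2)$. The linear part is a contraction exactly if
$$d\kappa_{\max}<1\quad\text{and}\quad 0<s<\frac{2}{1-d\kappa_{\min}}.$$
(The bound on $s$ is printed with $\kappa_{\max}$ in [14]; the inequalities from which it is derived there yield $\kappa_{\min}$.) At a focal point, $I-sH$ has the eigenvalue $1$. If $H=0$, then $V=O(|u|^3)$ because $f\ge0$. Bounded steplengths then give $|u_+|\ge|u|-C|u|^3$, so the error decays no faster than $k^{-1/2}$.

We say that the minimizer has *finite order* if, for some integer $\ell\ge1$,
$$|V(u)|\ge c|u|^\ell\quad\text{near }0.\tag{2}$$
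At a strict local minimum of an analytic function, Łojasiewicz's gradient inequality shows that the critical point is isolated, and his distance inequality then gives (2), see [11].

Let $\Pi$ be the orthogonal projection onto $\ker H$, a space of dimension $\mu$, and write $u=y+z$ with $y=\Pi u$. Near $0$, the equation $\partial_zf=0$ has a unique smooth solution $z=\zeta(y)=O(|y|^2)$. Its graph is the Morse ravine of [6]. The *reduced function* $g(y)=f(y+\zeta(y))$ satisfies
$$g\ge0,\qquad \nabla g(y)=\nabla f(y+\zeta(y)),\qquad \nabla^2g(0)=0,\qquad |\nabla g(y)|\ge c|y|^\ell.\tag{3}$$
For $\mu\ge1$, its Taylor series therefore begins with a nonzero form $g_q\ge0$ of degree $4\le q\le\ell+1$. We call the contact *definite* if $g_q(y)>0$ for all $y\ne0$.

A definite leading form implies (2) with $\ell=q-1$, since $|z-\zeta(y)|$ and $|\nabla g(y)|$ are both $O(|\nabla f(u)|)$. In particular, fourth-order growth $f\ge c|u|^4$ at a focal point implies definite contact of finite order.

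*Remark 1.* Every smooth $f\ge0$ with $f(0)=0$ occurs: take the graph $x_{m+1}=1-\sqrt{1-|u|^2+2f(u)}$ and $\mathbf p=(0,\dots,0,1)$. For instance, $f=(u_2^2-u_1^3)^2+u_1^{10}$ has finite order and corank two. It is not convex, its valley has a cusp, and its order of growth is not constant.

## 3. Footpoint computation with adaptive steplengths

From now on we assume (2). In subsections 3.1–3.4 we construct good steplengths using full knowledge of $f$. In subsection 3.5 we obtain the same rates without this knowledge.

**3.1. Elimination of the non-focal directions.** A *sweep* consists of one step with $s=1/\lambda_i$ for each positive eigenvalue of $H$. This is a classical device for quadratic functions, cf. [7]. Let $\Gamma$ be the smooth map given by $2\ell$ consecutive sweeps; if $H=0$, it is the identity. We need the *direction* of $V$ after $\Gamma$ has been applied, even where $V$ is very short.

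Let $|u|\le\rho$ with $\rho$ small. Since $DV=-H+O(\rho)$ and $u_+-u=sV(u)+O(|V(u)|^2)$, a step with fixed $s$ satisfies
$$u_+=(I-sH)u+O(\rho^2),\qquad V(u_+)=(I-sH)V(u)+O(\rho|V(u)|).$$
The product of the matrices $I-H/\lambda_i$ is $\Pi$. Hence $u'=\Gamma(u)$ equals $\Pi u+O(\rho^2)$, and the values $V_j$ of $V$ after $j$ sweeps obey
$$V_{j+1}=\Pi V_j+O(\rho|V_j|).\tag{4}$$
Splitting $V_j$ into $\Pi V_j$ and $(I-\Pi)V_j$, we get for $j\ge1$
$$|V_j|\le|V_{j+1}|+C\rho|V_j|+C\rho|V_{j-1}|.$$
It follows by induction that $|V_j|\le2|V_{j+1}|+O(\rho^{j+1})$ for $0\le j<2\ell$. Indeed, $V_0=O(\rho)$, and in the induction step the term $3C\rho|V_j|$ is absorbed on the left. With $j=2\ell-1$, equation (4) gives
$$(I-\Pi)V(u')=O\big(\rho|V(u')|+\rho^{2\ell+1}\big).$$

Suppose that $|u'|\ge\rho^2$. By (2), the right side is then $O(\rho|V(u')|)$. Since $\nabla f=-GV$ and $G=I+O(\rho)$, the same bound holds for $\partial_zf(u')$. It therefore holds for $z'-\zeta(y')$, where $u'=y'+z'$. By (3), it holds for $\nabla f(u')-\nabla g(y')$, and thus for $V(u')+\nabla g(y')$. We have proved the following.

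**Lemma 1.** *Let $|u|\le\rho$ with $\rho$ small, $u'=\Gamma(u)$ and $y'=\Pi u'$. All intermediate points and step vectors are $O(\rho)$, and*
$$u'=\Pi u+O(\rho^2),\qquad u'-u=O(|V(u)|).$$
*If $|u'|\ge\rho^2$, then*
$$V(u')=-\nabla g(y')+O(\rho\,|\nabla g(y')|).\tag{5}$$

A step followed by $\Gamma$ will be called a *move*. It consists of at most $\nu:=1+2\ell m$ steps.

**3.2. Corank at most two.** Let $\mu\le2$ and let $\rho=|u_0|>0$ be small. We want to reach a point of norm $O(\rho^{3/2})$ from $u_0$ in a bounded number of steps.

We apply $\Gamma$ and then make at most 13 moves, each of which at most triples the norm of the $y$-component. Lemma 1 thus applies throughout, with a fixed multiple of $\rho$ in place of $\rho$. Every point $u$ obtained in this way satisfies $u=y+O(\rho^2)$, where $y=\Pi u$. It also satisfies (5) if $|y|>\rho^{3/2}$.

Let $\psi(y)\in[0,\pi]$ be the angle between $y$ and $-\nabla g(y)$. Call $y$ *final* if
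$$|y|\le\rho^{3/2}\qquad\text{or}\qquad\psi(y)\ge\pi-\rho^{1/2}.$$
If the first condition holds, we are done. If only the second holds, (5) gives $V(u)/|V(u)|=-y/|y|+O(\rho^{1/2})$. One more step, with a step vector of length $|y|$, then ends at a point of norm $O(\rho^{3/2})$. So it suffices to reach a final $y$.

For $\mu=0$ we have $y=0$. For $\mu=1$, (3) shows that $g'(y)$ has the sign of $y$, so that $\psi=\pi$. For $\mu=2$, write $g_q=r^q\chi(\vartheta)$ in polar coordinates. If $\chi$ is constant, then $\psi(y)=\pi-O(|y|)$. In these three cases, $\Pi\Gamma(u_0)$ is already final. It remains to treat $\mu=2$ with $\chi$ not constant.

**Step 1.** We claim that
$$\psi(y)\ge\pi/3\quad\text{for all small }y\ne0.\tag{6}$$
Let $\tilde g$ be the Taylor polynomial of $g$ of degree $\ell+1$. By (3), $\nabla\tilde g-\nabla g=o(|\nabla g|)$. If (6) fails, the origin lies in the closure of the set
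$$\{y:\ y\cdot\nabla\tilde g<0,\ \ 9(y\cdot\nabla\tilde g)^2>|y|^2|\nabla\tilde g|^2\}.$$
This set is given by strict polynomial inequalities. The curve selection lemma [12, Lemma 3.1] therefore provides an analytic arc $y(t)$ with $y(0)=0$ which lies in it for $t>0$. The angle between $y(t)$ and $\dot y(t)$ tends to zero as $t\to0$. Hence $g(y(t))$ has a negative derivative for small $t>0$, contradicting $g\ge0=g(0)$.

**Step 2.** Put
$$\sigma(y)=\frac{\det(y,-\nabla g(y))}{|y|\,|\nabla g(y)|},\qquad\text{so that}\quad|\sigma|=\sin\psi.$$
By (6), $|\sigma(y)|\ge\frac12\rho^{1/2}$ whenever $y$ is not final. The numerator equals $-\partial g/\partial\vartheta=-r^q(\chi'(\vartheta)+O(r))$, and $\chi'$ takes both signs. Near the origin, $\sigma$ is therefore positive on one ray and negative on another. Consequently, *a continuous curve in a small punctured neighborhood of $0$ on which $\sigma\neq0$ turns around the origin by less than $2\pi$.*

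**Step 3.** Suppose that the current $y=\Pi u$ is not final, and put $e=-\nabla g(y)/|\nabla g(y)|$. By the law of sines and (6), the point $y+te$ turns around the origin by $\pi/6$ as $t$ runs from $0$ to
$$t^*=\frac{|y|}{2\sin(\psi(y)-\pi/6)}\le|y|.$$
The sense of rotation is the sign of $\sigma(y)$. The moves from $u$ with step vectors of length $t$ define a continuous curve
$$Y(t)=\Pi\,\Gamma\Big(\Psi\big(u,\,tV(u)/|V(u)|\big)\Big)=y+te+O(\rho^2),\qquad0\le t\le t^*.\tag{7}$$
For $t=0$, the first step of the move is omitted. If some $Y(t)$ is final, we make that move.

Otherwise, $|Y(t)|>\rho^{3/2}$ and $\sigma(Y(t))\neq0$ for all $t$. We still have to connect $y$ with $Y(0)$. By Lemma 1, their distance is $O(|\nabla g(y)|)$. Moreover, $|\nabla g(y)|=O(\rho|y|)$ and $\nabla^2g=O(\rho)$. Along the connecting segment, both the position vector and $\nabla g$ thus change by a relative amount $O(\rho)$. So $\sigma$ changes by $O(\rho)$ and keeps its sign.

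By (7), the segment followed by the curve $Y$ turns around the origin by $\pi/6+O(\rho^{1/2})$, in the sense given by this sign. We make the move with $t=t^*$, for which $|Y(t^*)|\le3|y|$, and repeat Step 3.

If none of the first 13 moves ended at a final point, the curves would join to one on which $\sigma\ne0$ and which turns by $13\pi/6+O(\rho^{1/2})>2\pi$. Step 2 excludes this. Counting the initial $\Gamma$ and the last step, we obtain:

**Lemma 2.** *Assume (2) and $\mu\le2$. From every $u_0$ of sufficiently small norm $\rho$, at most $14\nu$ steps with positive steplengths lead to a point of norm $O(\rho^{3/2})$. All points and step vectors on the way are $O(\rho)$.*

**3.3. Definite contact of arbitrary corank.** Now let the contact be definite and $\mu\ge3$. We separate the radial motion from the spherical one, as is customary for gradient trajectories [9]. The spherical motion may converge slowly or approach a degenerate saddle. We will only need that it tolerates long steps.

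**Step 1: the leading form.** Write $y=r\theta$ with $|\theta|=1$. Let $\phi$ be the restriction of $\frac1q\log g_q$ to the unit sphere of $\ker H$, and let $\gamma(\theta)$ be its gradient on the sphere. Euler's identity gives $\nabla g_q(y)=qr^{q-1}g_q(\theta)(\theta+\gamma(\theta))$. For $t>0$ we put
$$s(y,t)=\frac{t}{(1+t)\,q\,r^{q-2}g_q(\theta)},\qquad M_t(y):=y-s(y,t)\nabla g_q(y)=\frac{r}{1+t}\big(\theta-t\gamma(\theta)\big).\tag{8}$$
Thus $\theta$ makes a projected gradient step for $\phi$ with steplength $t$, while $r$ is multiplied by $\sqrt{1+t^2|\gamma|^2}/(1+t)$. The maps $M_t$ have a Lipschitz constant independent of $t$.

Fix $T\ge2$; the exponents $A_0,A_1,A$ below do not depend on $T$. At a point $\theta$, use central projection onto the tangent space as a coordinate $\xi$. With $\gamma=\gamma(\theta)$ we have, uniformly in $\theta$,
$$\phi=\phi(\theta)+\gamma\cdot\xi+\tfrac12\xi^TB\xi+O(|\xi|^3).$$
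Let $b_i$ be the eigenvalues of $B$. A *block* at $\theta$ consists of the step with $t_1=T$, followed by one step with $t=1/b_i$ for each $b_i>1/T$. These are at most $\mu$ steps, all with $t_j\le T$.

For a suitable $A_0$ and $|\gamma|\le T^{-A_0}$, the block therefore follows the linear recursion $\xi_j=\xi_{j-1}-t_j(\gamma+B\xi_{j-1})$, $\xi_0=0$, up to errors $O(T^{A_0}|\gamma|^2)$. In an orthonormal eigenbasis of $B$, this recursion ends at the point with coordinates $-a_i\gamma_i$, where
$$a_i=\sum_jt_j\prod_{l<j}(1-t_lb_i),\qquad r_i:=1-a_ib_i=\prod_j(1-t_jb_i).$$
After enlarging $A_0$, we find that the block changes $\phi$ by
$$-\tfrac12\sum_ia_i(1+r_i)\gamma_i^2+O(T^{A_0}|\gamma|^3).\tag{9}$$

If $b_i>1/T$, then $r_i=0$ and $a_i=1/b_i\ge c$. If $b_i\le1/T$, all factors $1-t_jb_i$ are nonnegative, so $r_i\ge0$ and $a_i\ge t_1=T$. The sum in (9) is thus at least $c|\gamma|^2$. Hence there is an $A_1$ such that, for $|\gamma|\le T^{-A_1}$, the block does not increase $\phi$. For $A_1$ large enough, its first step multiplies $r$ by at most $1/T$, and its other steps do not increase $r$.

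Starting from any $y_0\ne0$, we make a block whenever $|\gamma|\le T^{-A_1}$. Otherwise we make a single step with a small $t\le1$ independent of $T$. Such a step does not increase $r$ and lowers $\phi$ by at least $cT^{-2A_1}$. As $\phi$ is bounded, there are at most $j_T=\lceil CT^{2A_1}\rceil$ single steps altogether.

The first $k_T=2j_T+4\mu$ steps therefore contain at least $k_T/(2\mu)+1$ complete blocks. Renumbering, we have found $t_j\in(0,T]$ and points $y_j=M_{t_j}(y_{j-1})$, $1\le j\le k_T$, with
$$(1+T)^{-k_T}|y_0|\le|y_j|\le|y_0|,\qquad|y_{k_T}|\le\tfrac12T^{-k_T/(2\mu)}|y_0|.\tag{10}$$

**Step 2: back to the surface.** Let $T$ be large and $0<\rho=|u|\le\exp(-T^A)$, with $A$ to be chosen. A *cycle* from $u$ begins with $u^{(0)}=\Gamma(u)$, and it ends there if $|u^{(0)}|\le\rho/T$. Otherwise, take the sequence (10) with $y_0=\Pi u^{(0)}$ and make $k_T$ moves. The move from $u^{(j)}$ to $u^{(j+1)}$ uses the steplength $s(\Pi u^{(j)},t_{j+1})$. For later use, we allow each $u^{(j)}$, including $u^{(0)}$, to be displaced by at most $\rho^q$.

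Put $D=2T(1+T)^{k_T}$ and $e_j=|u^{(j)}-y_j|$. Then $e_0=O(\rho^2)$ and $\rho/D\le|y_j|\le\rho+O(\rho^2)$. Suppose that $D^q\le\rho^{-1/2}$ and that $e_i\le\rho/(2D)$ for $i\le j$. With $y=\Pi u^{(j)}$, (5) and (8) give
$$V(u^{(j)})=-\nabla g_q(y)+O(\rho^q),\qquad s(y,t_{j+1})=O\big((D/\rho)^{q-2}\big).$$
The step vector is thus $M_{t_{j+1}}(y)-y+O(D^q\rho^2)=O(\rho)$. Lemma 1 and the Lipschitz bound for $M_t$ yield
$$e_{j+1}\le Ce_j+CD^q\rho^2,\qquad\text{hence}\qquad e_{j+1}\le(2C)^{j+2}D^q\rho^2,$$
with $C\ge1$ independent of $T$.

Since $k_T$ is bounded by a power of $T$, we can choose $A$ such that
$$(2C)^{k_T+1}D^{q+1}\le\exp(T^A/2)\le\rho^{-1/2},\qquad2\nu k_T\le T^{A/2}.$$
By induction, our suppositions then hold for all $j\le k_T$, and $e_j\le\rho^{3/2}/D$. By (10), the cycle ends at a point of norm at most $T^{-k_T/(2\mu)}\rho$, after at most $2\nu k_T$ steps. Both kinds of cycle are covered by the next statement.

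**Lemma 3.** *Assume definite contact, $\mu\ge3$, and let $T$ be large. A cycle from a point of norm $\rho\le\exp(-T^A)$ has $N\le T^{A/2}$ steps and ends at a point of norm at most $T^{-N/(4\mu\nu)}\rho$. Its points and step vectors are $O(\rho)$, uniformly in $T$. This remains true if the endpoints of the initial $\Gamma$ and of the moves are displaced by at most $\rho^q$.*

**3.4. Small errors in the steps do no harm.** Let $\eta>0$ be a small target accuracy and put
$$\beta=(14\nu+2)(\ell+1).$$
Suppose that the result of every step may be displaced arbitrarily by at most $\eta^\beta$. We stop as soon as $|u|\le\eta$.

Consider a piece of an exact path near $0$ which starts at the current point and has at most $14\nu$ steps, with small step vectors. Cut it off at its first point of norm at most $\eta/2$, if there is one. By (2), its steplengths are $O(\eta^{-\ell})$, and so are the local Lipschitz constants of the maps $u\mapsto\Psi(u,sV(u))$.

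Now use the same steplengths in the presence of displacements. The deviations from the exact piece satisfy $\Delta_0=0$ and $\Delta_{j+1}\le C\eta^{-\ell}\Delta_j+\eta^\beta$. For small $\eta$, this gives
$$\Delta_j\le\eta^{\beta-j(\ell+1)}\le\eta^{2\ell+2}.\tag{11}$$
The step vectors deviate by $O(\eta^{\ell+2})$. If the exact piece was cut off, the perturbed one reaches the target.

Let $|u_0|\le\eta^\alpha$ for a fixed $\alpha\in(0,1)$. There are two cases.

**(a)** If $\mu\le2$, we use the paths of Lemma 2 as pieces. By (11), each of them reaches the target or takes a point of norm $\rho>\eta$ to one of norm at most $\rho^{4/3}$.

**(b)** If the contact is definite and $\mu\ge3$, we run cycles with $T=(\alpha\log\frac1\eta)^{1/A}$. The pieces are the initial applications of $\Gamma$ and the individual moves. Lemma 3 applies, because $\eta^{2\ell+2}\le\rho^q$ for $\rho>\eta$. The number of steps is therefore at most $4\mu\nu\log\frac1\eta/\log T+T^{A/2}$.

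**Theorem 1.** *Assume (2), and let $\mu\le2$ or the contact be definite. Fix $\alpha\in(0,1)$, let $\eta$ be sufficiently small and $|u_0|\le\eta^\alpha$. There is a strategy which chooses each steplength $s>0$ from the problem data and the points visited so far, and which reaches $|u|\le\eta$ for all displacements of size at most $\eta^\beta$. Its points and step vectors are $O(|u_0|)$. The number of steps is at most*
$$14\nu\,\lceil\log_{4/3}(1/\alpha)\rceil\quad\text{if }\mu\le2,\qquad\qquad C_1\frac{\log(1/\eta)}{\log\log(1/\eta)}\quad\text{otherwise},\tag{12}$$
*where $C_1=5A\mu\nu$ does not depend on $\alpha$.*

**3.5. Steplength selection from tangent spaces only.** The algorithm knows its *state* $(u,v)$, where $v=V(u)$. A step takes it to the state $S(u,sv)$, where
$$S(u,w)=\big(\Psi(u,w),\,V(\Psi(u,w))\big).$$
Each step thus reveals one value of the unknown smooth map $S$.

We follow any polynomial model of $S$ which fits the observed values and promises success. The promise is either kept or refuted, and we shall see that it cannot be refuted often. This principle of optimism, and the determinant argument in Step 3 below, come from the theory of bandit problems [1, 15]. The sets $\mathcal A_j$ are minimax reachable sets in the sense of [4].

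The iteration is divided into *rounds*. A round has an integer parameter $K\ge1$ and starts at a point $\bar u$ with $V(\bar u)\ne0$. We put
$$L=\Big\lfloor\log_2\frac1{|V(\bar u)|}\Big\rfloor,\qquad\varepsilon=2^{-L},\qquad\delta=\varepsilon^K,\qquad R_i=L^i\varepsilon^{1/K},$$
and call $L$ the *level*. The rule has two versions, with the *horizons*
$$h=K\qquad\text{and}\qquad h=\lceil KL/\log L\rceil.\tag{13}$$

A *model* is a polynomial map $P:\mathbb R^{2m}\to\mathbb R^{2m}$ of degree at most $4K^2$. We identify it with its coefficient matrix with respect to the $J=\binom{4K^2+2m}{2m}$ monomials in $(u-\bar u,w)$. A model is *consistent* if its Frobenius norm is at most $L$ and if $|P-S|\le\delta^2$ at all arguments $(u,sv)$ used so far in the round.

For a model $P$ and a radius $R$, let $\mathcal A_0=\{(u,v):|v|\le\varepsilon^2\}$. Let $\mathcal A_{j+1}$ consist of $\mathcal A_j$ and of all $(u,v)\in\mathbb R^{2m}$ for which some $s>0$ satisfies
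$$|u-\bar u|\le R,\qquad|sv|\le R,\qquad\{x:|x-P(u,sv)|\le\delta\}\subset\mathcal A_j.\tag{14}$$

**Algorithm 1.** *Performs one round. The round succeeds as soon as the state lies in $\mathcal A_0$. Until then, make the following attempts for $i=1,\dots,4J+1$, with $R=R_i$.*

1. *Choose a consistent model $P$ for which the current state lies in $\mathcal A_h$. If there is none, the round fails.*
2. *Let $j$ be minimal such that the state lies in $\mathcal A_{j+1}$, and make a step with an $s$ satisfying (14). Repeat this as long as the new state lies within $\delta$ of its prediction $P(u,sv)$. Otherwise the model is refuted and the attempt ends.*

*If all attempts end without success, the round fails.*

All conditions are semialgebraic, so the choices can be made by quantifier elimination [3], without further evaluations of $\Phi$. Algorithm 1 works in the original parameters. The normalization of section 2 changes norms only by constant factors, which the estimates below absorb.

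For the analysis, we fix $K$. We assume that $\bar u$ lies in a fixed small neighborhood of $0$ and that $L$ is large, depending on $K$.

**Step 1: length and extent of a round.** A step which does not refute the model lowers the index $j$. A round therefore has at most $(4J+1)h$ steps. By (1) and (14), the iterates of attempt $i$ stay within $3R_i$ of $\bar u$, and $|\bar u|\le C\varepsilon^{1/\ell}$ by (2). Since $R_{4J+1}=o(\varepsilon^{1/(2K)})$, all iterates of the round satisfy
$$|u|\le\varepsilon^{1/(2\max(K,\ell))}.\tag{15}$$

Let $P^*$ be the Taylor polynomial of $S$ at $(\bar u,0)$ of degree $4K^2$. Its coefficients are bounded independently of $L$. For $|u-\bar u|,|w|\le R_{4J+1}$, its error is $o(\varepsilon^{2K})$ and hence at most $\delta^2$. So $P^*$ is always consistent.

**Step 2: a promising model exists.** We use the first horizon in (13) only if $\mu\le2$, and the second if $\mu\le2$ or the contact is definite. Put $\eta=\varepsilon^3$ and $\alpha=1/(6K)$. There is an integer $K_0\ge3\beta+3>\ell$ such that, for $K=K_0$ and large $L$, the bound (12) is at most $h$. For the first horizon, $K_0$ depends only on $m$ and $\ell$. Let $K=K_0$.

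Attempt $i$ starts at a point $u_0$ with
$$|u_0|\le|\bar u|+3R_{i-1}\le CR_{i-1}=o(\eta^\alpha).$$
Consider a game which starts at the current state and ends in $\mathcal A_0$. We choose $s$ by the strategy of Theorem 1, applied to the $u$-components. An opponent then chooses any next state within $\delta$ of $P^*(u,sv)$. We verify by induction that $|v-V(u)|\le C\delta$ and that the $u$-components make steps with the displacements allowed in Theorem 1.

As long as $|v|>\varepsilon^2$, we have $|V(u)|\ge\varepsilon^2/2$, so the target $|u|\le\eta$ has not been reached. The step vector $sV(u)$ of the strategy is $O(R_{i-1})$. Hence $s\le\varepsilon^{-2}$ and
$$|sv-sV(u)|\le C\varepsilon^{K-2}.$$
It follows that $|u-\bar u|$ and $|sv|$ are at most $CR_{i-1}\le R_i$. The next state thus lies within $2\delta$ of $S(u,sv)$. By the definition of $S$, it again satisfies $|v-V(u)|\le C\delta$, with a constant which does not accumulate. Its $u$-component differs from $\Psi(u,sV(u))$ by $O(\varepsilon^{K-2})=o(\eta^\beta)$. This completes the induction.

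By Theorem 1, every play reaches $\mathcal A_0$ within $h$ steps. Backward induction with (14) shows that each state reached after $j$ steps lies in $\mathcal A_{h-j}$. In particular, the current state lies in $\mathcal A_h$ for the consistent model $P^*$. So part 1 of the attempt does not fail.

**Step 3: few models are refuted.** Suppose that all attempts end in a refutation. Let $P_i$ be the model of attempt $i$, and let $\omega_i\in\mathbb R^J$ be the vector of monomials at the argument where it is refuted. The entries of $\omega_i$ have modulus at most one. For $E_i=P_i-P^*$ we have
$$\|E_i\|_F\le2L,\qquad|E_i\omega_j|\le2\delta^2\quad(j<i),\qquad|E_i\omega_i|\ge\delta/2.$$
Put $X_i=\delta^4I+\sum_{j\le i}\omega_j\omega_j^T$. The Cauchy–Schwarz inequality gives
$$\frac{\delta^2}4\le\operatorname{tr}(E_iX_{i-1}E_i^T)\;\omega_i^TX_{i-1}^{-1}\omega_i\le4\delta^4(L^2+4J)\;\omega_i^TX_{i-1}^{-1}\omega_i.$$
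Since $\delta=2^{-KL}$, we obtain for large $L$
$$\det X_i=(1+\omega_i^TX_{i-1}^{-1}\omega_i)\det X_{i-1}\ge\delta^{-1}\det X_{i-1}.$$
From $\det X_0=\delta^{4J}$ we get $\det X_{4J+1}\ge\delta^{-1}$. This is impossible for large $L$, because the entries of $X_{4J+1}$ are bounded by $4J+2$. Hence *every round with $K=K_0$ and sufficiently large level succeeds.*

**Step 4: the sequence of rounds.** We start with $K=1$, increase $K$ by one after every failed round, and stop if $V=0$. Choose $L^*$ so large that Step 1 applies for all $K\le K_0$ and $L\ge L^*$, and Steps 2 and 3 apply for $K=K_0$ and $L\ge L^*$.

A successful round at least doubles the level. By (15), a failed round leaves a level of at least $L/(3K_0)$, if $L^*$ is large enough. Let the starting point be so close to $0$ that its level is at least $(3K_0)^{K_0}L^*$. By induction, $K$ never exceeds $K_0$, fewer than $K_0$ rounds fail, and all levels are at least $L^*$.

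If the iteration does not stop, $K$ is eventually constant and the levels satisfy $L_{r+1}\ge2L_r$. An iterate $u_k$ in round $r$ satisfies $|u_k|\le2^{-L_r/(2K_0)}$ by (15).

With the first horizon, each round has at most $N^*$ steps, where $N^*$ depends only on $m$ and $\ell$. Thus $L_r\ge c\,2^{k/N^*}$. With the second horizon,
$$k\le C\sum_{i\le r}\frac{L_i}{\log L_i}=O\Big(\frac{L_r}{\log L_r}\Big),$$
so that $L_r\ge ck\log k$ for large $k$. This proves our main result.

**Theorem 2.** *Let $\Phi$ and the projection be $C^\infty$, and let $\mathbf p^*$ be a local minimizer of the distance to $\mathbf p$ which satisfies (2). Choose the steplengths by rounds of Algorithm 1, starting with $K=1$ and increasing $K$ by one after each failure. From every starting point sufficiently close to $\mathbf p^*$, the projected gradient algorithm either reaches $\mathbf p^*$ in finitely many steps or satisfies the following estimates, for some $c>0$ and all large $k$.*

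**(a)** *If $\mu\le2$ and $h=K$, then*
$$\|\mathbf x_k-\mathbf p^*\|\le\exp(-c\,\tau^k),$$
*where $\tau>1$ depends only on $m$ and $\ell$.*

**(b)** *If the contact is definite or $\mu\le2$, and $h=\lceil KL/\log L\rceil$, then*
$$\|\mathbf x_k-\mathbf p^*\|\le k^{-ck}.$$

*In particular, the rule in (a) converges locally with R-order greater than one at every strict local minimizer on an analytic curve or two-dimensional surface.*

*Remark 2.* The proof uses only that $f$ is $C^\infty$ with a local minimum at $0$ and that $G$ is $C^\infty$ and positive definite. With $G=I$ and $\Psi(u,w)=u+w$, Theorem 2 holds for ordinary gradient descent, with $\mu$ the corank of the Hessian. The rule needs neither function values nor the minimal value, and it does not know $\ell$, $q$ or the curvatures.

*Remark 3.* The condition $\mu\le2$ is mild in moderate dimensions. At a local minimum, the cubic terms of $f$ vanish on $\ker H$. The critical 3-jets of corank $\mu\ge3$ with this property form submanifolds of codimension $m+\binom{\mu+1}2+\binom{\mu+2}3\ge m+16$. Looijenga's theorem [16] states that, for a residual set of embeddings, the map sending $(\mathbf x,\mathbf p)$ to the jet of the squared distance is transversal to any given submanifold of jets which is invariant under addition of constants. The domain of this map has dimension $m+n$. So for generic $\Phi\subset\mathbb R^n$ with $n\le15$, every local minimizer for every $\mathbf p$ has $\mu\le2$.

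**3.6. The complete algorithm for a quadratic function.** Finally, let $F(\mathbf x)=(\mathbf x-\mathbf p)^TQ(\mathbf x-\mathbf p)$ with a symmetric positive definite matrix $Q$. As in [14], $Q$ enters through the inner product $\langle\mathbf a,\mathbf b\rangle=\mathbf a^TQ\mathbf b$. If $\Phi$ is given implicitly, one may take as parameters any $m$ of the ambient coordinates which form a chart at $\mathbf p^*$. Then $V$ consists of the same $m$ coordinates of the tangential component of $\mathbf p-\mathbf x$.

**Algorithm 2.** *Computes a local minimizer $\mathbf p^*$ of $F$ on $\Phi$ under the assumptions of Theorem 2. Choose a horizon in (13) and a point $\mathbf x\in\Phi$ close to $\mathbf p^*$, put $K=1$, and repeat the following.*

1. *Compute the $\langle\cdot,\cdot\rangle$-orthogonal projection $\mathbf t$ of $\mathbf p-\mathbf x$ onto the tangent space at $\mathbf x$. Stop if $\mathbf t=0$. Otherwise form the state $(u,v)$ from the coordinates of $\mathbf x$ and $\mathbf t$.*
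2. *Pass the state to Algorithm 1 and obtain a steplength $s$. Whenever a round ends, begin a new one at the current point, after increasing $K$ by one if the round failed.*
3. *Project $\mathbf x+s\mathbf t$ onto $\Phi$ to obtain the next iterate.*

Each iteration uses one tangent space and one projection.

## References

[1] Abbasi-Yadkori, Y., Pál, D., Szepesvári, C., 2011. Improved algorithms for linear stochastic bandits, Adv. Neural Inf. Process. Syst. 24.

[2] Barzilai, J., Borwein, J. M., 1988. Two-point step size gradient methods, IMA J. Numer. Anal. 8, 141–148.

[3] Basu, S., Pollack, R., Roy, M.-F., 2006. *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin.

[4] Bertsekas, D. P., Rhodes, I. B., 1971. On the minimax reachability of target sets and target tubes, Automatica 7, 233–247.

[5] Davis, D., Drusvyatskiy, D., 2026. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity, arXiv:2604.13393.

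[6] Davis, D., Drusvyatskiy, D., Jiang, L., 2025. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, Math. Program., doi:10.1007/s10107-025-02290-5.

[7] Fletcher, R., 2012. A limited memory steepest descent method, Math. Program. 135, 413–436.

[8] Gu, R., 2026. Superlinear convergence of cyclic gradient methods with historical Ritz step sizes, arXiv:2610.32705.

[9] Kurdyka, K., Mostowski, T., Parusiński, A., 2000. Proof of the gradient conjecture of R. Thom, Ann. of Math. 152, 763–792.

[10] Leykin, A., Verschelde, J., Zhao, A., 2006. Newton's method with deflation for isolated singularities of polynomial systems, Theoret. Comput. Sci. 359, 111–122.

[11] Łojasiewicz, S., 1965. *Ensembles semi-analytiques*, IHES, Bures-sur-Yvette.

[12] Milnor, J., 1968. *Singular Points of Complex Hypersurfaces*, Princeton University Press, Princeton.

[13] Mudrik, L., Kaminer, I., Khargonekar, P. P., 2026. First-order optimization as minimum-time control, arXiv:2608.13915.

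[14] Pottmann, H., Hofer, M. Algorithms for constrained minimization of quadratic functions – geometry and convergence analysis, Geometry Preprint Series No. 121, Vienna Univ. of Technology.

[15] Russo, D., Van Roy, B., 2013. Eluder dimension and the sample complexity of optimistic exploration, Adv. Neural Inf. Process. Syst. 26.

[16] Wall, C. T. C., 1977. Geometric properties of generic differentiable manifolds, in: *Geometry and Topology*, Lecture Notes in Math. 597, Springer, Berlin, 707–774.
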